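# The Value of Real-World Feedback in PAC Sim-to-Real Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much real-world feedback can be replaced by real-world episodes that carry none. The setting is the Sim-to-Real model of Zhong, Deshmukh and Scott, where the optimal value function of a rich observation Markov decision process is a Lipschitz function of its observation densities, which are $\alpha$-Hölder on $\mathbb R^d$. We determine the worst-case trade-off up to logarithmic factors, jointly in the horizon, the numbers of states and actions, and the accuracy. If $\alpha>d$, the feedback required decays as a power of the total number of episodes, with exponent $(\alpha-d)/(2\alpha+d)$, and then drops abruptly to zero. If $\alpha\le d$, episodes without feedback save no feedback until they can replace all of it.

## 1 Introduction

An agent trained on simulators can collect two kinds of data in the real world. It can act and record its sensor readings, or it can also have its actions scored. Scoring may require instrumentation or a human judge, so the two kinds of episode have different costs.

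Zhong et al. (2019) introduced a model in which scores can be dispensed with entirely. The observation densities of an environment determine its optimal value function, through a map that can be learned on simulators. They suggested that adding real-world feedback might lower the sample complexity. Their model raises a finer question, because both kinds of episode carry information about the same rewards: *at what rate can one kind be exchanged for the other?*

We answer this question with upper and lower bounds that match up to logarithmic factors. The problem separates according to the size of the rewards. Rewards of each size must be either *predicted* from the densities or *measured* through feedback, and a budget suffices when it can pay for one of the two at every size. An optimal algorithm predicts the large rewards and measures the small ones. As a special case, we obtain the minimax real-world sample complexity when every episode has feedback.

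## 2 Related Work

Rich observation Markov decision processes (ROMDPs) with deterministic hidden dynamics are due to Krishnamurthy et al. (2016), and Jiang et al. (2017) treat a larger class. Both use feedback in every episode. Zhong et al. (2019) use it in no real episode, drawing on the domain generalization framework of Blanchard et al. (2011). Other analyses of Sim-to-Real concern mismatched dynamics (Jiang, 2018; Chen et al., 2022; Wagenmaker et al., 2024). We know of no earlier bounds for the model of Zhong et al. with a feedback budget.

Kong and Yang (2022) and Zhu et al. (2025) also count reward labels separately from other experience. Their unlabeled data serve to learn the dynamics. Here the simulators reveal the dynamics, and unlabeled data are informative about the rewards themselves. Our question is therefore closer to the relative value of labeled and unlabeled samples in classification (Castelli and Cover, 1996; Göpfert et al., 2019). The power law we find is a sequential effect, since the range of reward sizes behind it is $[1/H,1]$, where $H$ is the horizon.

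Several of our tools are borrowed. The regression step adapts the disagreement-based regression of Amortila et al. (2024), which we localize to one reward size at a time. The exploration scheme is an optimal design in the sense of Kiefer and Wolfowitz (1960), as used in reinforcement learning by Li et al. (2023). Planning from sampled contexts is studied in a discounted setting by Pla et al. (2026). The lower bound uses standard density perturbations (Tsybakov, 2009), a variant of the delayed trees of Domingues et al. (2021), and the coset coding idea of Wyner (1975).

## 3 Problem Formulation

### 3.1 Formal Setting

The hidden states $\mathcal S$ form $H$ layers of at most $S$ states each, and there are $A$ actions. A deterministic transition function $T$ leads from each layer to the next, and from the last layer to a terminal symbol of value zero. Every state is reachable from the initial state $s_1$. A *path* is a sequence of $H$ actions, identified with the states and state-action pairs that it visits.

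In environment $\theta$, a visit to $s$ produces a fresh observation $x\in\mathbb R^d$ with density $D_{\theta,s}$. Action $a$ then produces a reward in $[0,1]$ with mean $r_\theta(s,x,a)$, conditionally independent of the past. Different layers have disjoint observation spaces. All environments share $T$, which is unknown. We name each state by the lexicographically first action sequence reaching it, which fixes the order of the vector $D_\theta=(D_{\theta,s})_s$.

A policy acts on the observations and actions seen so far in the episode. Write $V_\theta(\pi)$ for its expected total reward, $V^*_\theta(s)$ for the optimal value from $s$, and
$$Q^*_{\theta,s}(x,a)=r_\theta(s,x,a)+V^*_\theta(T(s,a)).$$

The simulators and the real world $\theta_R$ are independent draws from an unknown prior $\mu$. The agent first runs simulator episodes, all with feedback. It then has a **budget** $(N,N_{\rm fb})$: it may run at most $N$ real episodes, of which at most $N_{\rm fb}\le N$ reveal their rewards. It decides before each episode whether to request feedback. Finally, it outputs a policy $\hat\pi$.

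Fix $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$. A budget is **sufficient** if some algorithm respecting it has the following guarantee on every instance satisfying the assumptions below. With probability at least $1-\delta$ over the simulator phase,
$$\mathbb E\big[V^*_{\theta_R}(s_1)-V_{\theta_R}(\hat\pi)\big]\le\epsilon,$$
where the expectation is over $\theta_R$ and the real episodes.

### 3.2 Main Assumptions

Each state has a known unit cube $\mathcal X_s\subset\mathbb R^d$. Cubes in the same layer may overlap or coincide. Fix $\alpha>1$, and let $\mathcal P_s$ be the set of densities on $\mathbb R^d$ that vanish outside $\mathcal X_s$ and whose derivatives of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $C_\alpha$. Equip $\mathcal P=\prod_s\mathcal P_s$ with the supremum norm over states and observations.

**Assumption 1** (Smoothness). $D_\theta\in\mathcal P$ for every $\theta$.

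**Assumption 2** (Reactiveness and realizability). A known class $\mathcal F$ consists of $F$ predictors $f(G,x,a)\in[0,1]$, where $G$ is a vector of densities. Some $f^*\in\mathcal F$ satisfies $f^*(D_\theta,x,a)=Q^*_{\theta,s}(x,a)$ whenever $D_{\theta,s}(x)>0$.

**Assumption 3** (Lipschitz predictors). For some $L\ge1$, every $f\in\mathcal F$ satisfies $|f(G,x,a)-f(G',x,a)|\le L\|G-G'\|_\infty$.

**Assumption 4** (Distinguishability). $\|D_{\theta,s}-D_{\theta,s'}\|_\infty>\zeta>0$ for all $\theta$ and $s\ne s'$.

These are the assumptions of Zhong et al. (2019), with boundedness normalized state by state and smoothness required across the boundary of the support. We normalize this way because the whole observation space must grow with the number of layers.

Throughout, $\gamma=d/\alpha$. The letters $c,C$ denote positive constants that depend only on $d,\alpha,C_\alpha$ and may change from line to line.

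## 4 Methodology

The simulators give us a map from densities to reward functions. In the real world, we cut the range of the reward function into dyadic slices and estimate each slice separately.

### 4.1 Density Estimation and Path Design

We need two standard facts about $\mathcal P$.

**Lemma 1.** *Let $\eta,\delta'\in(0,1/2]$.*

*(a) $\mathcal P$ contains an $\eta$-net of log-cardinality at most $CHS\eta^{-\gamma}$.*

*(b) From $C\eta^{-2-\gamma}\log(1/(\eta\delta'))$ samples of a density in $\mathcal P_s$, a kernel density estimate has uniform error at most $\eta/2$ with probability at least $1-\delta'$. Its nearest point in $\mathcal P_s$ then has error at most $\eta$.*

The next lemma schedules episodes so that every path is well covered.

**Lemma 2.** *Let $\mathcal Z$ be the set of states or the set of state-action pairs, and let $n>0$. There is a list of at most $n+|\mathcal Z|+1$ paths whose visit counts $m_z$ satisfy, for every path $p$,*
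$$\sum_{z\in p}\frac1{m_z}\le\frac{|\mathcal Z|}{n}.$$

We call this list an *$n$-design* for $\mathcal Z$.

### 4.2 Learning on Simulators

A predictor and a density vector induce a reward function through the Bellman equation:
$$v^f_G(s)=\int\max_a f(G,x,a)\,G_s(x)\,dx,\qquad r^f_G(s,x,a)=\big(f(G,x,a)-v^f_G(T(s,a))\big)_+.$$
The cubes have unit volume, so $v^f_G(s)$ is $(L+1)$-Lipschitz in $G\in\mathcal P$. Hence
$$\|r^f_G-r^f_{G'}\|_\infty\le3L\|G-G'\|_\infty.\tag{1}$$
Within environment $\theta$, and for a pair $e=(s,a)$, define
$$\|g\|_e^2=\int g(s,x,a)^2D_{\theta,s}(x)\,dx,\qquad \mathcal E_\theta(f)=\sum_e\|r^f_{D_\theta}-r_\theta\|_e^2.$$
Assumption 2 gives $\mathcal E_\theta(f^*)=0$. From now on, $\phi=\epsilon/250$.

**Lemma 3.** *Let $\epsilon_{\rm sim}\in(0,1)$. Using $B=\lceil\phi^{-1}\log(3F/\delta)\rceil$ simulators, one can with probability at least $1-\delta$ recover $T$ and find $f\in\mathcal F$ such that*
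$$\mu\{\theta:\mathcal E_\theta(f)>\epsilon_{\rm sim}\}\le\phi.$$
*The number of episodes is polynomial in $H,S,A,L,1/\zeta,1/\epsilon,1/\epsilon_{\rm sim}$ and $\log(F/\delta)$.*

Once $T$ is known, the agent can compute its hidden state from its past actions.

### 4.3 Deployment in Real World

Let $J=\lfloor\log_2H\rfloor$ and $u_{-1}=0$. For $0\le j\le J$, set
$$u_j=2^{j-J},\qquad\tau_j=\phi u_j,\qquad\sigma_j(y)=\min\{\max\{y,u_{j-1}\},u_j\}.$$
Then $1/H\le u_0<2/H$, and every $y\in[0,1]$ is the sum of its *slices* $\sigma_j(y)-u_{j-1}$.

Let $\mathcal N_j$ be a $\tau_j/(3L)$-net from Lemma 1(a), and let $\mathcal G_j=\{r^f_G:G\in\mathcal N_j\}$. Higher slices thus use smaller candidate classes. Given a set $\mathcal J$ of slices to be measured, put
$$\ell_j=\log\frac{(J+1)|\mathcal N_j|}{\phi},\qquad n_{\rm fit}=\frac{256(J+1)^2HSA}{\phi^2}\max_{j\in\mathcal J}u_j\ell_j,\qquad n_{\rm plan}=\frac{4HS}{\phi^2}\log\frac{2HS}{\phi},$$
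with $n_{\rm fit}=0$ if $\mathcal J$ is empty.

**Algorithm 1: Deploy**$(T,f,\mathcal J)$

1. If some slice lies outside $\mathcal J$, sample every state without feedback. Use Lemma 1(b) to obtain $\hat D\in\mathcal P$ with accuracy $\min_{j\notin\mathcal J}\tau_j/(3L)$ and total failure probability $\phi$. Set $g_j=r^f_{\hat D}$ for $j\notin\mathcal J$.
2. If $\mathcal J\ne\emptyset$, run an $n_{\rm fit}$-design for state-action pairs with feedback. Replace each reward by a Bernoulli variable with that mean. Set $g_j=\text{Slice-Fit}(j)$ for $j\in\mathcal J$.
3. Set $\hat r=\sum_{j=0}^J(\sigma_jg_j-u_{j-1}-5\tau_j)_+$.
4. Return $\text{Plan}(\hat r)$.

Subtracting $5\tau_j$ prevents the coarse approximation of a high slice from contaminating small rewards.

**Algorithm 2: Slice-Fit**$(j)$

1. Let $(z_i,y_i)$ be the data from line 2 of Deploy, where $z_i$ is a state-observation-action triple and $y_i$ is its binary reward.
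2. For $g,g'\in\mathcal G_j$, define
$$w_{g,g'}=(\sigma_jg-\sigma_jg')\,\mathbf 1\{|\sigma_jg-\sigma_jg'|\ge4\tau_j\},$$
$$\Gamma(g,g')=\sum_iw_{g,g'}(z_i)\Big(y_i-\frac{\sigma_jg(z_i)+\sigma_jg'(z_i)}2\Big).$$
3. Return a minimizer over $g\in\mathcal G_j$ of $\max_{g'}\Gamma(g',g)$.

**Slice-Fit** compares two candidates only where their $j$th slices differ substantially. At such points, approximation error cannot reverse the expected outcome of the comparison.

**Algorithm 3: Plan**$(\hat r)$

1. Run an $n_{\rm plan}$-design for states without feedback.
2. Working backward from terminal value zero, let $U(s)$ be the average of $\max_a[\hat r(s,x,a)+U(T(s,a))]$ over the observations $x$ just collected at $s$.
3. Return the policy that maximizes $\hat r(s,x,a)+U(T(s,a))$ at each step.

## 5 Result

For a reward size $u\in[1/H,1]$, define
$$\Phi_{\rm obs}(u)=HS\Big(\frac L{u\epsilon}\Big)^{2+\gamma},\qquad\Phi_{\rm fb}(u)=\frac{uH^2S^2A}{\epsilon^2}\Big(\frac L{u\epsilon}\Big)^{\gamma}.$$
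These are the costs of predicting and of measuring rewards of size $u$. Consider the condition
$$\text{for every }u\in[1/H,1]:\qquad N\ge t\,\Phi_{\rm obs}(u)\quad\text{or}\quad N_{\rm fb}\ge t\,\Phi_{\rm fb}(u).\tag{2}$$

**Theorem 4 (Main Theorem).** *Under Assumptions 1–4, the following hold.*

*(i) Every budget satisfying (2) with $t=C\log^2(2HSL/\epsilon)$ is sufficient. The algorithm uses $\lceil250\epsilon^{-1}\log(3F/\delta)\rceil$ simulators and polynomially many simulator episodes.*

*(ii) Suppose $S\ge3$, $A\ge2$, $H\ge400\log_2(SA)$ and $\zeta<1$. Suppose also that $C_\alpha\ge C_0$ and $\epsilon\le\epsilon_0$, where $C_0,\epsilon_0>0$ depend only on $d,\alpha$. Then every sufficient budget satisfies (2) with $t=c(\log S)^{-2-\gamma}$. This remains true if the agent is given $\mu$, $T$ and $f^*$.*

**Proof Sketch.** Complete proofs are in the appendices.

**(1)** Slice-Fit has squared statistical error proportional to $u_j\ell_j$. Its approximation error is $O(\phi u_j)$ pointwise.

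**(2)** The approximation errors of all slices add up to $O(\phi(r+1/H))$, which sums to $O(\phi)$ along an episode. Lemma 2 transfers the statistical errors to every policy.

**(3)** For the lower bound, fix $u$. Many small density perturbations encode a key through their parities. Below $\Phi_{\rm obs}(u)$ episodes, observations reveal almost nothing about the key.

**(4)** The key determines where about $1/u$ rewards of size $u$ can be improved. Below $\Phi_{\rm fb}(u)$ feedback episodes, the rewards are almost indistinguishable from those of an environment with no improvement available. ∎

To read off the trade-off, put
$$N_0=HS(L/\epsilon)^{2+\gamma},\qquad\rho=HSA/L^2.$$
Then $\Phi_{\rm obs}(u)=N_0u^{-2-\gamma}$ and $\Phi_{\rm fb}(u)=\rho N_0u^{1-\gamma}$. At $t=1$, feedback must cover exactly the sizes $u<(N_0/N)^{1/(2+\gamma)}$. Maximizing $\Phi_{\rm fb}$ over these sizes gives the table below. Maximizing $\min\{\Phi_{\rm obs},\Phi_{\rm fb}\}$ over all sizes gives the final formula.

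**Corollary 5.** *Under the conditions of Theorem 4(ii), and up to logarithmic factors in both coordinates of the budget, the least sufficient $N_{\rm fb}$ is as follows. An entry exceeding $N$ means that $N$ episodes do not suffice.*

| Total episodes | $\alpha\le d$ | $\alpha>d$ |
|---|---|---|
| $N<N_0$ | $\rho N_0H^{\gamma-1}$ | $\rho N_0$ |
| $N_0\le N<N_0H^{2+\gamma}$ | $\rho N_0H^{\gamma-1}$ | $\rho N_0\,(N_0/N)^{\frac{\alpha-d}{2\alpha+d}}$ |
| $N\ge N_0H^{2+\gamma}$ | $0$ | $0$ |

*If every episode has feedback, the minimax number of real episodes is, up to logarithmic factors,*
$$\begin{cases}N_0\min\{H^{2+\gamma},\ \rho H^{\gamma-1}\},&\alpha\le d,\\[2pt] N_0\min\{H^{2+\gamma},\ \rho,\ \rho^{(2+\gamma)/3}\},&\alpha>d.\end{cases}$$

Ignoring logarithms, there are three consequences for the worst case.

- Feedback reduces the total number of real episodes precisely when $SA<H^2L^2$.
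- Fewer than $\rho N_0H^{\gamma-1}$ feedback episodes are worth nothing.
- When $\alpha>d$ and $1<\rho<H^3$, the optimal total is attained by measuring the slices below $\rho^{-1/3}$ and predicting those above, even if feedback is free.

The case $N_{\rm fb}=0$ also bears on Zhong et al. (2019). Their main theorem states a real-world bound of $\tilde O\big((H^2\sqrt A\,\epsilon^{-1}\log(S/\delta))^{2+\gamma}\big)$, whereas the supporting corollary in their appendix counts $HSA$ times as many episodes. Their constants do not involve the size of the observation space. Theorem 4(ii), with $A=2$ and $H$ of order $\log S$, shows that nearly linear dependence on $S$ is unavoidable. The larger count is therefore the appropriate benchmark, and Theorem 4(i) improves its dependence on $H$ and $A$.

## 6 Conclusion & Future Work

We characterized, up to logarithmic factors, which combinations of real episodes with and without feedback suffice for Sim-to-Real transfer in this model. Each reward size must be paid for in one kind of episode or the other. A gradual exchange between the two is possible exactly when smoothness exceeds dimension.

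Our algorithm searches exponentially large nets, and we make no claim of computational efficiency. Also, the model bounds the expected total reward by one, and our lower bound uses Bernoulli rewards whose realized sum can be larger. If the sum must be at most one almost surely, part (i) remains valid, but we have not determined the optimal trade-off.

## Appendix A. Proof of Lemmas 1 & 2

**Proof of Lemma 1.** Members of $\mathcal P_s$ vanish outside a unit cube, so their derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $C$. In particular, $\mathcal P_s$ is compact. A bounded $\alpha$-Hölder ball on a cube has supremum-norm metric entropy at most $C\eta^{-d/\alpha}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Taking the product over states proves (a).

For (b), use a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil-1$. Take bandwidth $b=c\eta^{1/\alpha}$. Taylor's formula bounds the bias by $\eta/8$. The estimate averages $m$ independent terms whose magnitude and variance are at most $Cb^{-d}$. By Bernstein's inequality, it deviates from its mean by more than $\eta/8$ at a given point with probability at most $2\exp(-cm\eta^2b^d)$.

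The estimate and its mean are $Cb^{-d-1}$-Lipschitz and vanish outside a bounded neighborhood of the cube. A union bound over a grid of $(C/\eta)^C$ points therefore gives uniform error at most $\eta/2$. The last assertion follows from the triangle inequality. ∎

**Proof of Lemma 2.** Let $q$ maximize $\sum_z\log q_z$ over the convex hull of the indicator vectors of paths. Reachability implies that every $q_z$ is positive. The derivative in the direction of any path $p$ is nonpositive, which says that $\sum_{z\in p}1/q_z\le|\mathcal Z|$.

By Carathéodory's theorem, $q$ is a convex combination of at most $|\mathcal Z|+1$ paths, with weights $\lambda_i$. Running path $i$ exactly $\lceil n\lambda_i\rceil$ times gives $m_z\ge nq_z$. ∎

## Appendix B. Proof of Lemma 3

We recover $T$ on one simulator, layer by layer, as in Zhong et al. (2019). Extend the action sequence naming each known state by each action, and estimate the resulting density to within $\zeta/4$. Two extensions reach the same state if and only if their estimates are within $\zeta/2$. At most $HSA$ estimates are needed. By Lemma 1(b), polynomially many episodes give failure probability at most $\delta/3$.

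For $g$ with values in $[0,1]$, let $\mathcal L_\theta(g)$ be the sum, over all pairs $(s,a)$, of the expected squared difference between $g(s,x,a)$ and the reward. Then $\mathcal L_\theta(r^f_{D_\theta})$ equals $\mathcal E_\theta(f)$ plus a term independent of $f$. Moreover, $\mathcal L_\theta$ is $2HSA$-Lipschitz in the supremum norm.

On each simulator, compute $\hat D\in\mathcal P$ with accuracy $\epsilon_{\rm sim}/(48HSAL)$. Using fresh samples from every pair, estimate $\mathcal L_\theta(r^f_{\hat D})$ to within $\epsilon_{\rm sim}/8$ for all $f$. By Lemma 1(b) and Hoeffding's inequality, polynomially many episodes achieve this on all simulators with failure probability at most $\delta/3$. By (1), the estimates are then within $\epsilon_{\rm sim}/4$ of $\mathcal L_\theta(r^f_{D_\theta})$.

Return any $f$ whose estimate is within $\epsilon_{\rm sim}/2$ of the smallest one on every simulator. The predictor $f^*$ qualifies, and every qualifying $f$ has $\mathcal E_\theta(f)\le\epsilon_{\rm sim}$ on all $B$ simulators. A fixed $f$ violating the conclusion of the lemma has this last property with probability at most $(1-\phi)^B\le\delta/(3F)$. A union bound finishes the proof. ∎

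## Appendix C. Proof of Theorem 4(i)

Fix $\theta$ and $f$, and write $r=r^f_{D_\theta}$. We first analyze the *idealized environment*, which has densities $D_\theta$ and Bernoulli rewards with mean $r$. The paths in a design are fixed in advance, so the pairs $(z_i,y_i)$ are independent. Let $m_e$ be the visit counts in line 2 of Deploy.

**Lemma 6 (Slice-Fit).** *In the idealized environment, for each $j\in\mathcal J$, with probability at least $1-\phi/(J+1)$ there is a function $w_j$ such that*
$$|\sigma_jg_j-\sigma_jr|\le|w_j|+5\tau_j\ \text{ pointwise},\qquad\sum_em_e\|w_j\|_e^2\le256u_j\ell_j.\tag{3}$$

**Proof.** Drop the index $j$ from $\sigma,\tau,u,\ell$. By (1), some $g^\circ\in\mathcal G_j$ satisfies $\|g^\circ-r\|_\infty\le\tau$. Fix $g\in\mathcal G_j$ and condition on one triple $z_i$. Write $w=w_{g^\circ,g}(z_i)$ and $b=(\sigma g^\circ(z_i)+\sigma g(z_i))/2$. At this triple:

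- If $w>0$, then $\sigma g^\circ>u_{j-1}$, so $g^\circ\ge\sigma g^\circ$. Hence $r\ge b+w/2-\tau\ge b+w/4$.
- If $w<0$, then $\sigma g^\circ<u$, so $g^\circ\le\sigma g^\circ$. Hence $r\le b+w/2+\tau\le b+w/4$.

Put $\beta=-w/(8u)$, so that $|\beta|\le1/8$. In both cases, and trivially when $w=0$,
$$r(\exp\beta-1)\le(b+w/4)(\exp\beta-1).$$
Also $0\le b+w/4\le u$ and $\exp\beta-1\le\beta+\beta^2$. Therefore
$$\log\mathbb E\big[\exp(\beta(y_i-b))\mid z_i\big]\le r(\exp\beta-1)-\beta b\le\frac{\beta w}4+u\beta^2=-\frac{w^2}{64u}.$$
Exponentiate and average over $z_i$, using $\exp(-y)\le1-y/2$ on $[0,1]$. Multiplying over $i$ gives
$$\mathbb E\exp\Big(-\frac{\Gamma(g^\circ,g)}{8u}\Big)\le\exp\Big(-\frac1{128u}\sum_em_e\|w_{g^\circ,g}\|_e^2\Big).$$
By Markov's inequality and a union bound, with the stated probability every $g\in\mathcal G_j$ satisfies
$$\frac1{16}\sum_em_e\|w_{g^\circ,g}\|_e^2\le\Gamma(g^\circ,g)+8u\ell.\tag{4}$$
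Since $\Gamma$ is antisymmetric, (4) implies $\max_g\Gamma(g,g^\circ)\le8u\ell$. The choice of $g_j$ then gives
$$\Gamma(g^\circ,g_j)\le\max_g\Gamma(g,g_j)\le8u\ell.$$
Take $w_j=w_{g^\circ,g_j}$. The second claim in (3) follows from (4). The first follows from $|\sigma g_j-\sigma g^\circ|\le|w_j|+4\tau$. ∎

For $j\notin\mathcal J$, (1) shows that (3) holds with $w_j=0$ whenever line 1 of Deploy succeeds.

**Lemma 7 (Reward estimate).** *Suppose (3) holds for all $j$, with $w_j=0$ for $j\notin\mathcal J$, and every policy has value at most $2$ under $r$. Then every policy $\pi$ satisfies*
$$\mathbb E^\pi\sum_{h=1}^H|\hat r-r|(s_h,x_h,a_h)\le101\phi.$$

**Proof.** Where $r\le u_{j-1}$, the $j$th slice of $r$ is zero, and by (3) the $j$th summand of $\hat r$ is at most $|w_j|$. Elsewhere the two differ by at most $|w_j|+10\tau_j$. Since $\sum_{j:\,u_{j-1}<r}u_j\le u_0+4r$, we obtain
$$|\hat r-r|\le\sum_j|w_j|+\frac{20\phi}H+40\phi r.$$
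The last two terms contribute at most $100\phi$ over an episode.

Let $q_e$ be the probability that $\pi$ uses the pair $e$. The observation at a state is drawn afresh on arrival, so Cauchy–Schwarz bounds the expected contribution of $|w_j|$ at $e$ by $\sqrt{q_e}\,\|w_j\|_e$. Averaging Lemma 2 over the path taken by $\pi$ gives $\sum_eq_e/m_e\le HSA/n_{\rm fit}$. Thus, for $j\in\mathcal J$,
$$\mathbb E^\pi\sum_h|w_j|\le\Big(\sum_e\frac{q_e}{m_e}\Big)^{1/2}\Big(\sum_em_e\|w_j\|_e^2\Big)^{1/2}\le\frac\phi{J+1}.$$
Summing over $j$ completes the proof. ∎

**Lemma 8 (Plan).** *Suppose $\hat r$ takes values in $[0,1]$ and every policy has value at most $3$ under $\hat r$. With probability at least $1-\phi$, Plan returns a policy that is $10\phi$-optimal for $\hat r$.*

**Proof.** Let $m_s$ be the visit counts of the design, and let $\ell=\log(2HS/\phi)$. Condition on the observations from layers after that of $s$. The function
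$$x\mapsto\max_a[\hat r(s,x,a)+U(T(s,a))]-\max_aU(T(s,a))$$
is then fixed and takes values in $[0,1]$. Its sample mean is $Y_s=U(s)-\max_aU(T(s,a))$. Let $\bar Y_s$ be its true mean, which also bounds its variance, and put $\xi_s=Y_s-\bar Y_s$.

By Bernstein's inequality and a union bound, with probability at least $1-\phi$, all states satisfy
$$|\xi_s|\le\sqrt{\frac{2\bar Y_s\ell}{m_s}}+\frac\ell{m_s}\le\frac{\phi\bar Y_s}2+\frac{2\ell}{\phi m_s}.$$
Using $\bar Y_s\le Y_s+|\xi_s|$, we get $|\xi_s|\le\phi Y_s+4\ell/(\phi m_s)$. Along any path $p$ we have $Y_{s_h}\le U(s_h)-U(s_{h+1})$. Together with Lemma 2, this gives
$$\sum_{s\in p}|\xi_s|\le\Delta:=\phi(U(s_1)+1).$$

For any policy, given the history on arrival at $s_h$, the conditional mean of $\hat r(s_h,x_h,a_h)+U(s_{h+1})$ is at most $U(s_h)-\xi_{s_h}$. Equality holds for the returned policy. Summing over $h$, every policy has value at most $U(s_1)+\Delta$, and the returned policy has value at least $U(s_1)-\Delta$. The latter value is at most $3$, so $U(s_1)\le4$ and $2\Delta\le10\phi$. ∎

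**Proof of Theorem 4(i).** Choose $\mathcal J=\{j:N<t\,\Phi_{\rm obs}(u_j)\}$. By (2), $N_{\rm fb}\ge t\,\Phi_{\rm fb}(u_j)$ for all $j\in\mathcal J$. We first count episodes, taking the constant in $t$ large enough.

- Line 1 uses at most $C\log(2HSL/\epsilon)\max_{j\notin\mathcal J}\Phi_{\rm obs}(u_j)\le N/3$ episodes.
- Lemma 1(a) gives $\ell_j\le CHS(L/(u_j\epsilon))^\gamma$. Since $\Phi_{\rm fb}(u_j)\ge HSA$, line 2 uses at most $C(J+1)^2\max_{j\in\mathcal J}\Phi_{\rm fb}(u_j)\le N_{\rm fb}/3$ episodes.
- Condition (2) at $u=1$ gives $N\ge tHS/\epsilon^2$, so Plan uses at most $N/3$ episodes.

The budget is therefore respected.

Let $n_*=n_{\rm fit}+HSA+1$, and apply Lemma 3 with $\epsilon_{\rm sim}=\phi^2/(Hn_*^2)$. Condition on its success. Except with probability $\phi$, the real environment $\theta$ has $\mathcal E_\theta(f)\le\epsilon_{\rm sim}$. In that case, Cauchy–Schwarz gives, for every policy,
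$$\mathbb E^\pi\sum_h|r-r_\theta|\le\sqrt{H\epsilon_{\rm sim}}=\phi/n_*.$$
Values under $r$ and $r_\theta$ thus differ by at most $\phi$, and values under $r$ are at most $2$. Moreover, there are at most $n_*$ feedback episodes. Their binary rewards can therefore be coupled with those of the idealized environment so that they all agree except with probability $\phi$.

Density estimation, the calls to Slice-Fit taken together, and Plan each fail with probability at most $\phi$. If no failure occurs, Lemmas 7 and 8 bound the suboptimality by $2\phi+202\phi+10\phi$. Lemma 8 applies because $\hat r\in[0,1]$ and $2+101\phi\le3$. Suboptimality never exceeds one, so the five failure events add at most $5\phi$ in expectation. The total is $219\phi\le\epsilon$. ∎

## Appendix D. Proof of Theorem 4(ii)

Fix an integer $K$ with $1\le K\le K_0:=\lfloor H/(400\log_2S)\rfloor$, and set
$$q=\frac1{2K},\qquad\lambda=16\epsilon,\qquad\eta=\frac{q\lambda}L.$$
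We take $\epsilon_0\le1/16$, so that $\lambda\le1$ and $\eta\le1/2$. We construct an instance that is hard at reward size $1/K$.

**Dynamics.** Let $p\ge0$ be the largest integer with $2^{p+1}+1\le S$. Then $2^p\ge S/4$.

A *comb of length $n$* has a spine of $n$ states in consecutive layers. At each spine state, the first action enters a separate complete binary tree of depth $p$, and the other actions continue along the spine. At the last spine state, all actions enter its tree. Within a tree, the first action goes left and the others go right. All actions at a leaf lead to the end of the comb, through a shared corridor with at most one state per layer.

The comb has $n2^p$ leaves, and every path visits exactly one. It has at most $2^{p+1}+1\le S$ states per layer and occupies $n+p+1$ layers.

Our instance begins with an *encoding comb* of length $\lfloor H/4\rfloor$. This is followed by $K$ *decision combs* of length $\lfloor H/(4K)\rfloor$. All lengths are at least $\lfloor100\log_2S\rfloor\ge\max\{p+1,158\}$, so the combs fit in $H$ layers. A corridor fills any remaining layers.

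Let $E$ be the largest power of two not exceeding the number of leaf-action pairs in a decision comb. Then
$$\max\{256,\ HSA/(64K)\}\le E\le HSA.$$
In each decision comb, number $E$ of these pairs by $1,\dots,E$.

**Densities.** Give the states disjoint cubes, each identified with $[0,1]^d$ by translation. Fix a smooth density $p_0$ supported in the cube and at least $1$ on the central cube of side $1/2$. Fix also a smooth function $\psi$ supported in the open unit cube, with $\int\psi=0$ and $\|\psi\|_\infty=1$.

Divide the central cube into $k=\lfloor\eta^{-1/\alpha}\rfloor^d$ equal subcubes. Let $\psi_i$ be the copy of $\psi$ with its argument rescaled to subcube $i$. A leaf $s$ of the encoding comb has density
$$D_{\omega,s}=p_0+\eta\sum_{i=1}^k\omega_{s,i}\psi_i,\qquad\omega_{s,i}\in\{\pm1\}.$$
All other states have density $p_0$. Since $\eta k^{\alpha/d}\le1$ and the perturbations have disjoint supports, Assumption 1 holds for $C_\alpha\ge C_0$. Assumption 4 holds because a density on a unit cube has supremum at least one.

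The prior $\mu$ is uniform on $\omega\in\{\pm1\}^M$, where the number of signs satisfies
$$M\ge cHS\eta^{-\gamma}.\tag{5}$$

**The key.** Let $b=\lfloor M/8\rfloor$. There are sets $I_1,\dots,I_b\subset\{1,\dots,M\}$ such that the symmetric difference of every nonempty subfamily has at least $M/4$ elements. Indeed, for uniformly random sets, each such difference is a uniformly random set. Hoeffding's inequality then bounds the total failure probability by $2^b\exp(-M/8)<1$. Define
$$\operatorname{key}(\omega)=\Big(\prod_{i\in I_j}\omega_i\Big)_{j\le b}.$$

We have $\log_2E\le2H$ and $\eta\le8\epsilon$. By (5), a small enough $\epsilon_0$ ensures $b\ge9\log_2E$ and $M\ge2^{14}$. Put $Z=2^b/E$, so that $Z\ge E^8$ and $\log Z\ge cM$. Read the key as a pair $(\iota,z)\in\{1,\dots,E\}\times\{1,\dots,Z\}$.

**Rewards.** Choose functions $\chi_1,\dots,\chi_Z$ that are independent uniform signs under $p_0$, by dividing the cube into $2^Z$ sets of equal probability. Call pair number $\iota$ in each decision comb the *special pair*.

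Rewards at decision leaves are Bernoulli. Their mean is $q(1+\lambda\chi_z(x))$ at a special pair and $q$ at any other pair. All remaining rewards are zero.

An optimal policy goes to the special leaf of each comb and takes the special action exactly when $\chi_z(x)=1$. Each comb is therefore worth $q(1+\lambda/2)$, whatever the key, and
$$V^*_\omega(s_1)=\frac12+\frac\lambda4.$$
Since the cubes are disjoint, $Q^*_\omega$ is a function of $(x,a)$. It takes values in $[0,1]$. It depends on $\omega$ only through the contribution of the current comb, so for $\omega\ne\omega'$,
$$\|Q^*_\omega-Q^*_{\omega'}\|_\infty\le2q\lambda=L\|D_\omega-D_{\omega'}\|_\infty.$$
Assumptions 2 and 3 therefore hold with the single predictor
$$f^*(G,x,a)=\min\Big\{1,\ \min_\omega\big[Q^*_\omega(x,a)+L\|G-D_\omega\|_\infty\big]\Big\}.$$

**Three experiments.** The simulators are independent of the real world. Conditioning on the simulator phase and on the agent's randomness, we may assume that the agent is deterministic. Append one episode without feedback in which its output policy is run. The *transcript* consists of all observations, actions and revealed rewards. We compare three laws.

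- $P$ is the true experiment.
- $P'$ draws the key $(\iota,z)$ uniformly and independently of $\omega$.
- $P^0$ is like $P'$, except that special pairs also have mean reward $q$.

Under $P^0$, the transcript is independent of the key.

**Lemma 9.** *If $N\le2^{-14}M/\eta^2$, the joint laws of key and transcript under $P$ and $P'$ are within total variation distance $1/16$.*

**Proof.** Each observation at an encoding leaf has a likelihood that depends on at most one sign. Under $P'$, the posterior $\nu$ of $\omega$ given key and transcript is thus a product measure, even though the agent samples adaptively. Let $\Lambda_i$ be the posterior log-odds of sign $i$, and let $m_i=\tanh(\Lambda_i/2)$ be its posterior mean.

Each episode visits one encoding leaf $s$. Its observation $x$ adds $\log(D_{\omega,s}(x)/D_{-\omega,s}(x))$ to $\sum_i\omega_i\Lambda_i$. Given $\omega$ and the past, this increment has mean
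$$\mathrm{KL}(D_{\omega,s}\,\|\,D_{-\omega,s})\le\int\frac{(D_{\omega,s}-D_{-\omega,s})^2}{D_{-\omega,s}}\le8\eta^2.$$
Also $\mathbb E'[\omega_i\Lambda_i]=\mathbb E'[m_i\Lambda_i]\ge2\,\mathbb E'm_i^2$. Hence
$$\mathbb E'\sum_im_i^2\le4\eta^2(N+1)\le2^{-11}M.$$
By Markov's inequality, $\sum_im_i^2\le M/64$ with $P'$-probability at least $31/32$. On that event, the arithmetic-geometric mean inequality gives, for every set $I$ with $|I|\ge M/4$,
$$\prod_{i\in I}m_i^2\le16^{-|I|}\le2^{-M}.\tag{6}$$

For a fixed key $\kappa$, the reward likelihoods under $P$ and $P'$ coincide. Therefore
$$\frac{dP}{dP'}=2^b\,\nu\{\operatorname{key}(\omega)=\kappa\}=\mathbb E_\nu\prod_{j=1}^b\Big(1+\kappa_j\prod_{i\in I_j}\omega_i\Big).$$
On expanding, each of the $2^b-1$ nonconstant terms has the form $\pm\prod_{i\in I}m_i$ with $|I|\ge M/4$. On the event above, (6) puts the ratio within $2^{b-M/2}\le1/32$ of one. The total variation distance is thus $\mathbb E'(1-dP/dP')_+\le1/16$. ∎

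**Lemma 10.** *If $N_{\rm fb}\le E\log Z/(64\lambda^2)$, the joint laws of $\iota$ and the transcript under $P'$ and $P^0$ are within total variation distance $1/16$.*

**Proof.** The laws coincide if $N_{\rm fb}=0$, so assume otherwise. Call a use of a special pair during a feedback episode a *hit*. Let $m=\lceil32KN_{\rm fb}/E\rceil$. Define $P''$ like $P'$, except that the mean reward reverts to $q$ after the first $m$ hits.

Condition on $\omega$ and $\iota$. Number the visits to decision leaves during feedback episodes by $i\le KN_{\rm fb}$, with observations $x_i$ and rewards $y_i$. Let $h_i$ indicate that visit $i$ occurs and is one of the first $m$ hits. Given $z$, the likelihood ratio of $P''$ to $P^0$ after $i$ visits is
$$R_{z,i}=\prod_{j\le i}\Big(1+h_j\lambda\chi_z(x_j)\frac{y_j-q}{1-q}\Big).$$
Put $v=\lambda^2q/(1-q)\le\lambda^2/K$. Under $P^0$, both $R_{z,i}$ and $R_{z,i}^2(1+v)^{-(h_1+\dots+h_i)}$ are martingales. Hence $\mathbb E^0R_{z,i}^2\le\exp(vm)$.

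Averaging over $z$ gives the likelihood ratio $\bar R_i=Z^{-1}\sum_zR_{z,i}$. Its increments satisfy
$$\mathbb E^0(\bar R_i-\bar R_{i-1})^2=\frac v{Z^2}\,\mathbb E^0\Big[h_i\Big(\sum_zR_{z,i-1}\chi_z(x_i)\Big)^2\Big]\le\frac{v\exp(vm)}Z.$$
For the inequality, bound $h_i$ by the indicator that visit $i$ occurs. That indicator is determined before $x_i$ is drawn, and the signs $\chi_z(x_i)$ are then conditionally orthonormal.

Martingale increments are orthogonal, and $vm\le1+\frac12\log Z$. The final ratio $\bar R$ thus satisfies
$$\mathbb E^0(\bar R-1)^2\le KN_{\rm fb}\,\frac{v\exp(vm)}Z\le\frac{3E\log Z}{64\sqrt Z}\le\frac1{E^2}.$$
The last step uses $E\le Z^{1/8}$ and $\log Z\le3Z^{1/8}$. Averaging over $\omega$ and $\iota$, the laws of $\iota$ and the transcript under $P''$ and $P^0$ are within distance $1/E$.

Under $P^0$, the expected number of hits is at most $KN_{\rm fb}/E$. More than $m$ hits therefore occur with probability at most $1/32$ under $P^0$, and at most $1/32+1/E$ under $P''$. The laws $P'$ and $P''$ agree on outcomes with at most $m$ hits. The distance between $P'$ and $P^0$ is consequently at most $1/32+2/E\le1/16$. ∎

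**Proof of Theorem 4(ii).** Suppose the hypotheses of both lemmas hold. Let $X$ be the fraction of decision combs in which the appended episode uses the special pair. It is a function of $\iota$ and the transcript, and $\mathbb E^0X\le1/E$. By Lemmas 9 and 10,
$$\mathbb E_PX\le\frac1{256}+\frac18<\frac14.$$
The output policy has expected value at most $1/2+(\lambda/2)\,\mathbb E_PX$. Its expected suboptimality is therefore at least $\lambda/8=2\epsilon$. This holds for every outcome of the simulator phase, so the budget is not sufficient.

By (5) and the bounds on $E$ and $\log Z$, both hypotheses hold whenever
$$N\le c\,\Phi_{\rm obs}(1/K)\qquad\text{and}\qquad N_{\rm fb}\le c\,\Phi_{\rm fb}(1/K).\tag{7}$$
Finally, given $u\in[1/H,1]$, take $K=\min\{\lfloor1/u\rfloor,K_0\}$. Then $u\le1/K\le800u\log_2S$. Each of $\Phi_{\rm obs}$ and $\Phi_{\rm fb}$ at $1/K$ is therefore at least $(800\log_2S)^{-2-\gamma}$ times its value at $u$. If (2) fails at $u$ with $t=c'(\log S)^{-2-\gamma}$, for a small enough constant $c'$, then (7) holds and the budget is not sufficient. ∎
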